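# A Two-Level Euclidean Reference Point Method of Optimal Order for the Stable Part of a Convex Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

Banholzer and Volkwein proved that the Pareto front of a convex problem with $k$ continuous, coercive cost functions can be computed by the Euclidean reference point method, by passing through all subproblems and solving a continuum of scalar problems. We prove a finite version of their theorem under the same assumptions. Call a Pareto optimal point $(\varepsilon,\delta)$-stable if a concession of $\delta$ in each cost function cannot lower the sum of the costs by more than $\varepsilon$. Every Pareto optimal point is stable for small $\delta$. For fixed $k$ and $C>1$, and for $\delta\le\varepsilon\le R$, our algorithm finds Pareto optimal points within $C\varepsilon$ of all stable points in a box of side $R$ at the ideal vector. It uses only $k$ subproblems and
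$$O\big((R/\varepsilon)^{k-1}+(R/\delta)^{(k-2)/2}\big)$$
exactly solved convex scalar problems. For $k\ge3$ and small $\varepsilon/R$, this order is optimal among all adaptive, randomized scalarization algorithms that obtain one minimizer per scalar problem. Reference points fixed in advance on the shifted coordinate planes need an extra factor $R/\varepsilon$ in the second term. For Lipschitz, uniformly convex cost functions of power type on a bounded set, we obtain the optimal order for the whole Pareto front.

**Keywords:** Convex multiobjective optimization, Pareto front, Euclidean reference point method, hierarchical algorithm, coverage error, lower bounds.

## 1. Introduction

A numerical method for multiobjective optimization can return only finitely many points. Ideally all of them are Pareto optimal and every point of the Pareto front is close to one of them. The largest distance that occurs is called the coverage error [Say00]. For scalarization methods the main cost is the number of scalar problems, so one wants to know how many of them a given coverage error requires.

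We study this question for convex problems and the Euclidean reference point method [Wie80]. Banholzer and Volkwein [BV19] place the reference points on a union $D$ of shifted coordinate planes. They show that the solutions of subproblems determine which reference points lead to Pareto optimal points [BV19, Theorem 4.18]. Their main theorem [BV19, Theorem 5.6] states that an algorithm running through all $2^k-1$ nonempty sets of cost functions yields the Pareto front. That algorithm solves a continuum of scalar problems. Its discretization in [BV19, Section 6] uses interpolation and has no error estimate.

For $k\ge3$ the step to a finite algorithm meets a real obstacle. A convex Pareto front can contain a tall, narrow spike on which one cost function varies strongly while the others hardly change. We show that, as a result, no deterministic scalarization algorithm has a convergence rate for the whole front of every convex problem. A quantitative theorem must therefore involve a measure of conditioning, and we use the $(\varepsilon,\delta)$-stability described in the abstract. For fixed $k$ and $C>1$, and for the stable points in a box of side $R$ with $\delta\le\varepsilon\le R$, we prove the following.

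(i) Under the assumptions of [BV19], two levels of the hierarchy and $O((R/\varepsilon)^{k-1}+(R/\delta)^{(k-2)/2})$ scalar problems give coverage error $C\varepsilon$ (Theorem 5.3).

(ii) For $k\ge3$ and small $\varepsilon/R$, no algorithm that obtains one minimizer per scalar problem has a better order, whichever scalarizations it uses. If $C<1$ and $\delta/\varepsilon$ is small, no finite number of scalar problems suffices (Theorem 6.2).

(iii) In the same range the hierarchy is necessary. The optimal size of a subset of $D$ fixed in advance has order $(R/\varepsilon)^{k-1}+(R/\varepsilon)(R/\delta)^{(k-2)/2}$ (Theorem 6.4).

For normalized uniformly convex problems with modulus $\mu t^p$, with $k\ge 3$ and small $\mu,\varepsilon$, the optimal order for the whole front is $\varepsilon^{-(k-1)}+(\mu\varepsilon^p)^{-(k-2)/2}$ (Corollary 5.5 and Theorem 6.5).

Building a front from subproblems was proposed in [MGGS09]. The work closest to ours, after [BV19], is Banholzer's thesis [Ban21], for which we rely on the account in [BMV22, Section 2.2]. It extends the hierarchy to nonconvex problems with the Pascoletti–Serafini scalarization and discards grid points by means of subproblem solutions on matching grids. We use this idea too. A coverage error of the order of the grid size is reported in [BMV22, Remark 3], without a constant, for an algorithm that collects the complete solution set of each scalar problem. Our algorithm needs one minimizer per problem and has an explicit error bound and an optimal count.

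Convergence rates are known for polyhedral approximations of the upper image [AUU24, Als26]. They concern errors in the sense of dominance, which do not control the coverage error; compare [War26, Appendix]. The analysis of uniform coverage in [JHC26] treats two objectives under hidden strong convexity. The instability of Pareto fronts and its regularization are classical topics [Mol78, Nef84], and related moduli appear in [Bed02]. Our stability notion is the efficiency test of Benson [Ben78] with a tolerance. Projecting a net of square-root mesh size onto a convex set is an idea of Dudley [Dud74]. Our lower bounds combine the usual packing of spherical caps with a variant of the example of a non-closed Pareto front associated with [ABB53]. For lower bounds with two objectives and weighted sums, see [DDY16].

The article is organized as follows. Sections 2 and 3 introduce stable points and the scalar problems. Section 4 gives a test for admissibility and the central estimate for reference points. The algorithm is analyzed in Section 5. Section 6 contains the lower bounds, which are proved in the Appendix, and Section 7 concludes.

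## 2. Multiobjective Optimization

Let $U$ be a real Hilbert space, let $U_{ad}\subset U$ be nonempty, closed and convex, and let $k\ge2$. For $J=(J_1,\dots,J_k):U_{ad}\to\mathbb R^k$ we consider
$$\min_{u\in U_{ad}}J(u).\tag{MOP}$$
Throughout we work under the hypotheses of [BV19].

**1 Assumption.** *Each $J_i$ is convex, continuous and bounded from below. If $U_{ad}$ is unbounded, then $J_i(u)\to\infty$ as $\|u\|_U\to\infty$.*

**2.1 Notation.** Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the Euclidean norm. Deleting the $j$-th component of $y$ gives $y_{-j}$. The vector $[y',t]_j$ has $j$-th component $t$ and remaining components $y'$.

The **upper image** is $Y:=J(U_{ad})+[0,\infty)^k$. Its minimal elements lie in $J(U_{ad})$ and form the **Pareto front** $\mathcal J_{opt}$. The **ideal vector** is given by $y^{id}_i:=\min_{U_{ad}}J_i$.

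The sublevel sets of each $J_i$ are closed, convex and bounded, hence weakly compact. It follows that $Y$ is closed and convex, and that the minima used below are attained.

**2.2 Definition.** A point $y^*\in\mathcal J_{opt}$ is **$(\varepsilon,\delta)$-stable** if
$$\sum_{i=1}^k(y_i^*-y_i)\le\varepsilon\qquad\text{for all }y\in Y\text{ with }y\le y^*+\delta\mathbf 1 .$$
For a given $R>0$, the set of $(\varepsilon,\delta)$-stable points with $y^*\le y^{id}+R\mathbf 1$ is denoted by $\mathcal J_{\varepsilon,\delta}$.

The set $\mathcal J_{\varepsilon,\delta}$ grows as $\delta$ decreases.

**2.3 Definition.** A finite set $S$ is an **$r$-representation** of $F\subset\mathcal J_{opt}$ if $S\subset\mathcal J_{opt}$ and $\operatorname{dist}(y,S)\le r$ for all $y\in F$.

**2.4 Lemma.** *Let $y^*\in\mathcal J_{opt}$ and $\varepsilon>0$.*

*(i) There is $\delta>0$ such that $y^*$ is $(\varepsilon,\delta)$-stable.*

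*(ii) If $y^*$ minimizes $\langle\alpha,\cdot\rangle$ on $Y$ for some $\alpha>0$, and $\delta\|\alpha\|_1\le\varepsilon\min_i\alpha_i$, then $y^*$ is $(\varepsilon,\delta)$-stable.*

*(iii) If $y^*$ is $(\varepsilon,\delta)$-stable, there is $w$ with $\mathbf 1\le w\le(1+\varepsilon/\delta)\mathbf 1$ and $\langle w,y-y^*\rangle\ge-\varepsilon$ for all $y\in Y$.*

*Proof.* (i) Otherwise there are $y^n\in Y$ with $y^{id}\le y^n\le y^*+\frac1n\mathbf 1$ and $\sum_i(y_i^*-y^n_i)>\varepsilon$. An accumulation point lies in $Y$ and dominates $y^*$, a contradiction.

(ii) For $y\in Y$ with $y\le y^*+\delta\mathbf 1$ we have
$$\min_i\alpha_i\cdot\sum_l(y^*_l+\delta-y_l)\le\langle\alpha,y^*+\delta\mathbf 1-y\rangle\le\delta\|\alpha\|_1 .$$

(iii) The convex program $\min\{\langle\mathbf 1,y-y^*\rangle\mid y\in Y,\ y\le y^*+\delta\mathbf 1\}$ has a finite value of at least $-\varepsilon$, and $y^*$ satisfies its inequality constraints strictly. By the Lagrange multiplier theorem under Slater's condition [Roc70, Theorem 28.2], there is $\nu\ge0$ with
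$$\langle\mathbf 1+\nu,y-y^*\rangle\ge\delta\|\nu\|_1-\varepsilon\qquad\text{for all }y\in Y.$$
Taking $y=y^*$ gives $\|\nu\|_1\le\varepsilon/\delta$. Put $w:=\mathbf 1+\nu$. □

## 3. Scalarization Techniques

### 3.1. The Euclidean Reference Point Method

The Euclidean reference point problem for $z\in\mathbb R^k$ is
$$\min_{u\in U_{ad}}\tfrac12\|J(u)-z\|^2.\tag{ERPP}$$
As in [BV19], let $P(z)$ be the projection of $z$ onto $Y$. The map $P$ is 1-Lipschitz, and $\bar y=P(z)$ holds if and only if $\bar y\in Y$ and
$$\langle\bar y-z,y-\bar y\rangle\ge0\qquad\text{for all }y\in Y.\tag1$$
Put $\lambda(z):=P(z)-z$. Testing (1) with points above $P(z)$ shows $\lambda(z)\ge0$. Testing it with points below $P(z)$ then shows
$$y\in Y,\quad y\le P(z),\quad\lambda_i(z)>0\quad\Longrightarrow\quad y_i=P(z)_i.\tag2$$

**3.1 Definition** ([BV19]). A reference point $z$ is **Pareto admissible** if $P(z)\in\mathcal J_{opt}$.

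For such a point $P(z)\in J(U_{ad})\subset Y$, so the minimizers of (ERPP) are exactly the $u$ with $J(u)=P(z)$.

### 3.2. The Subproblems

We use only the $k$ subproblems in which a single cost function $J_j$ is omitted. Let $P^j$ be the projection onto the upper image $\{y_{-j}\mid y\in Y\}$ of this subproblem. For $z'\in\mathbb R^{k-1}$ we solve three convex scalar problems.

(a) Minimize $\|\max\{J_{-j}(u),z'\}-z'\|^2$ over $U_{ad}$, the maximum being componentwise. Any minimizer gives $P^j(z')=\max\{J_{-j}(u),z'\}$, because this is the point of $J_{-j}(u)+[0,\infty)^{k-1}$ nearest to $z'$.

(b) Compute the **threshold**
$$\tau_j(z'):=\min\{J_j(u)\mid u\in U_{ad},\ J_{-j}(u)\le P^j(z')\}.$$

(c) Minimize $\sum_iJ_i(u)$ over $u\in U_{ad}$ with $J(u)\le[P^j(z'),\tau_j(z')]_j$. The objective vector $y^j(z')$ of any minimizer is Pareto optimal.

## 4. Characterization of Pareto Admissible Reference Points

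Fix $R>0$, put $\tilde y:=y^{id}-R\mathbf 1$, and let
$$D_i:=\{z\ge\tilde y\mid z_i=\tilde y_i\},\qquad D:=\bigcup_{i=1}^kD_i .$$
We first bring [BV19, Theorem 4.18] into a form that is valid on all of $\mathbb R^k$ and needs no interpolation on a product grid.

**4.1 Theorem.** *Let Assumption 1 hold and let $z\in\mathbb R^k$.*

*(i) We have $\lambda_j(z)=0$ if and only if $z_j\ge\tau_j(z_{-j})$. In this case $P(z)=[P^j(z_{-j}),z_j]_j$, and hence $y^j(z_{-j})\le P(z)$.*

*(ii) The point $z$ is Pareto admissible if and only if $z_j\le\tau_j(z_{-j})$ for all $j$.*

*Proof.* (i) If $\lambda_j(z)=0$, then (1) does not involve the $j$-th components and says that $P(z)_{-j}=P^j(z_{-j})$. Some $u\in U_{ad}$ satisfies $J(u)\le P(z)$, so $\tau_j(z_{-j})\le P(z)_j=z_j$. Conversely, if $z_j\ge\tau_j(z_{-j})$, then $[P^j(z_{-j}),z_j]_j$ lies in $Y$ and satisfies (1).

(ii) If $z_j>\tau_j(z_{-j})$, then $y^j(z_{-j})$ dominates $P(z)$ by (i). Conversely, suppose $P(z)\notin\mathcal J_{opt}$. Choose $u\in U_{ad}$ and $j$ with $J(u)\le P(z)$ and $J_j(u)<P(z)_j$. By (2) we have $\lambda_j(z)=0$, and (i) yields $\tau_j(z_{-j})\le J_j(u)<z_j$. □

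**4.2 Remark.** Every $y^*\in\mathcal J_{opt}$ is a boundary point of the convex set $Y=Y+[0,\infty)^k$. It therefore has a supporting weight $\beta\ge0$, $\beta\neq0$, with $\langle\beta,y-y^*\rangle\ge0$ on $Y$. The ray $\{y^*-t\beta\mid t\ge0\}$ meets $D$, and $P$ maps it to $y^*$. Hence (ERPP), solved at all $z\in D$ that pass the test (ii), yields exactly the Pareto set. This is the conclusion of [BV19, Theorem 5.6] for the Pareto set, with $k$ subproblems.

For a finite algorithm, the difficulty is that a grid point near the reference point of $y^*$ need not be admissible. The Pareto optimal points below its projection may then be far from $y^*$. The next theorem shows that a stable point has a whole box of good reference points, admissible or not. The box has sides of order $\min\{\varepsilon,\sqrt{R\delta}\}$, and one side can be taken of order $\varepsilon$.

**4.3 Theorem.** *Let Assumption 1 hold, and let $0<\delta\le\varepsilon$, $0<\rho\le\sqrt{R\delta/2}$ and $y^*\in\mathcal J_{\varepsilon,\delta}$. Then there are indices $i\ne j$ and a point $z^\circ\in D_i$, $z^\circ\le y^*$, with the following property. For every $v\ge0$ with $v_i=0$ and every $y\in Y$ with $y\le P(z^\circ+v)$,*
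$$\|y-y^*\|\le\varepsilon+\frac{\varepsilon\|v_{-j}\|^2}{4\rho^2}+v_j+\rho+\|v\|.\tag3$$

*Proof.* Take $w$ from Lemma 2.4 (iii) and a supporting weight $\beta$ at $y^*$. Put $\sigma:=\rho^2/\varepsilon$. Since $\sigma w\le(2\rho^2/\delta)\mathbf 1\le R\mathbf 1$, we have $y^*-\sigma w\ge\tilde y$. Let $t\ge0$ be maximal with
$$z^\circ:=y^*-\sigma w-t\beta\ge\tilde y .$$
Then $z^\circ\in D_i$ for some $i$. The vector $\omega:=y^*-z^\circ$ satisfies
$$\omega\ge\sigma\mathbf 1,\qquad\langle\omega,y-y^*\rangle\ge-\rho^2\quad\text{for all }y\in Y.\tag4$$
Choose $j\ne i$ with $\omega_j=\min_{l\ne i}\omega_l$.

Let $v$ and $y$ be as in the statement, and write
$$z:=z^\circ+v,\qquad\lambda:=\lambda(z),\qquad\xi:=P(z)-y^*,\qquad\zeta:=P(z)-y\ge0 .$$
Then $y-y^*=\xi-\zeta$ and $\omega-\lambda=v-\xi$. Testing (1) with $y^*$ gives $\langle\lambda,\xi\rangle\le0$. Together with (4) this yields
$$0\le\langle\omega,\zeta\rangle\le\rho^2+\langle\omega-\lambda,\xi\rangle=\rho^2+\sum_{l=1}^k(v_l-\xi_l)\xi_l.\tag5$$
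In particular $\|\xi\|^2\le\rho^2+\|v\|\,\|\xi\|$, so that $\|\xi\|\le\rho+\|v\|$.

It remains to bound $\zeta$. From $z_i=\tilde y_i$ we get $\lambda_i\ge R>0$, so $\zeta_i=0$ by (2). Therefore $\langle\omega,\zeta\rangle\ge\omega_j\|\zeta\|_1$.

For $l\ne j$ we use $(v_l-\xi_l)\xi_l\le v_l^2/4$. The term with $l=j$ is positive only if $0<\xi_j<v_j$. In that case it is at most $\omega_jv_j$, because $v_j-\xi_j=\omega_j-\lambda_j\le\omega_j$. Dividing (5) by $\omega_j\ge\rho^2/\varepsilon$ gives
$$\|\zeta\|_1\le\varepsilon+\frac{\varepsilon\|v_{-j}\|^2}{4\rho^2}+v_j .$$
Now (3) follows from $\|y-y^*\|\le\|\zeta\|_1+\|\xi\|$. □

## 5. Hierarchical Computation of the Pareto Front

Theorem 4.3 calls for a fine grid. By Theorem 4.1, the subproblems decide the admissibility of all its points, although their own grids have one dimension less. They also supply a Pareto optimal point for every inadmissible grid point. Among the admissible points, one per coarse cell is enough because $P$ is 1-Lipschitz.

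**5.1 Definition.** For $0<\delta\le\varepsilon\le R$ and $0<\gamma\le1$, let
$$\rho:=\min\Big\{\frac{\gamma\varepsilon}4,\sqrt{\frac{R\delta}2}\Big\},\qquad m:=\Big\lceil\frac{12\sqrt k\,R}{\gamma\varepsilon}\Big\rceil .$$
Let $n$ be the least multiple of $m$ with $n\ge2R\sqrt{k/\gamma}/\rho$. The coarse and fine mesh sizes are $H:=2R/m$ and $h:=2R/n$. The grids are
$$\begin{aligned}
\Gamma&:=\{\tilde y+h\nu\mid\nu\in\{0,\dots,n\}^k,\ \exists\,i\ne j:\ \nu_i=0,\ h\nu_j\in H\mathbb Z\},\\
\Gamma^j&:=\{\tilde y_{-j}+h\nu\mid\nu\in\{0,\dots,n\}^{k-1},\ \min\nolimits_l\nu_l=0\}.
\end{aligned}$$
A **cell** is a set of points $z$ with a common value of $\lfloor(z-\tilde y)/H\rfloor\in\mathbb Z^k$.

These choices give
$$\sqrt k\,H\le\gamma\varepsilon/6,\qquad h\le H,\qquad kh^2\le\gamma\rho^2.\tag6$$

**5.2 Lemma.** *For every $y^*\in\mathcal J_{\varepsilon,\delta}$ there is $z\in\Gamma$ such that $\|y-y^*\|\le(1+5\gamma/6)\varepsilon$ for all $y\in Y$ with $y\le P(z)$.*

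*Proof.* Take $z^\circ,i,j$ from Theorem 4.3. We have $\tilde y\le z^\circ\le y^*\le\tilde y+2R\mathbf 1$. Round the $j$-th component of $z^\circ$ up to the coarse mesh and the other components up to the fine mesh. This gives $z=z^\circ+v\in\Gamma$ with
$$v\ge0,\qquad v_i=0,\qquad\|v_{-j}\|^2\le\gamma\rho^2,\qquad v_j\le\|v\|\le\gamma\varepsilon/6 .$$
The right-hand side of (3) is then at most $\varepsilon+\gamma\varepsilon(\frac14+\frac16+\frac14+\frac16)$. □

---

**Algorithm 1: Two-level Euclidean reference point method**

**Data:** $J$, $R$, $\varepsilon$, $\delta$, $\gamma$.

1. Minimize $J_1,\dots,J_k$ to obtain $\tilde y$. Set $S:=\emptyset$.
2. *First level.* For every $j$ and $z'\in\Gamma^j$, solve (a)–(c), store $\tau_j(z')$ and add $y^j(z')$ to $S$.
3. Set $Z:=\{z\in\Gamma\mid z_j\le\tau_j(z_{-j})\text{ for all }j\text{ with }z_{-j}\in\Gamma^j\}$.
4. *Second level.* In every cell that meets $Z$, choose one $z\in Z$, solve (ERPP) and add the objective vector to $S$.
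5. Return $S$.

---

The following is the main result.

**5.3 Theorem.** *Let Assumption 1 hold, and let $0<\delta\le\varepsilon\le R$ and $0<\gamma\le1$. Whichever minimizers of the scalar problems are used, Algorithm 1 returns a $(1+\gamma)\varepsilon$-representation of $\mathcal J_{\varepsilon,\delta}$. It solves (ERPP) only at Pareto admissible reference points. The total number of scalar problems is at most*
$$k+3k(k-1)(n+1)^{k-2}+k(m+1)^{k-1}\le c(k,\gamma)\,N_2(\varepsilon,\delta),$$
*where*
$$N_2(\varepsilon,\delta):=\Big(\frac R\varepsilon\Big)^{k-1}+\Big(\frac R\delta\Big)^{(k-2)/2}.$$

*Proof.* If $z\in\Gamma$ and $z_{-j}\notin\Gamma^j$, then $z_j=\tilde y_j<y_j^{id}\le\tau_j(z_{-j})$. The comparisons omitted in step 3 therefore hold automatically. By Theorem 4.1 (ii), $Z$ is exactly the set of Pareto admissible points of $\Gamma$. Consequently $S\subset\mathcal J_{opt}$.

Let $y^*\in\mathcal J_{\varepsilon,\delta}$ and take $z$ from Lemma 5.2.

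- If $z\notin Z$, then $z_j>\tau_j(z_{-j})$ for some $j$ with $z_{-j}\in\Gamma^j$. By Theorem 4.1 (i), the point $y^j(z_{-j})\in S$ lies below $P(z)$. Its distance from $y^*$ is thus at most $(1+5\gamma/6)\varepsilon$.
- If $z\in Z$, let $\hat z$ be the point chosen in its cell. Then $P(\hat z)\in S$, and (6) gives
$$\|P(\hat z)-y^*\|\le\|\hat z-z\|+\|P(z)-y^*\|\le\gamma\varepsilon/6+(1+5\gamma/6)\varepsilon=(1+\gamma)\varepsilon .$$

For the count, note that $|\Gamma^j|\le(k-1)(n+1)^{k-2}$ and that at most $k(m+1)^{k-1}$ cells meet $\Gamma$. Up to factors depending on $k$ and $\gamma$, we have $m\lesssim R/\varepsilon$ and $n\lesssim R/\varepsilon+\sqrt{R/\delta}$. □

**5.4 Remark.** (i) For $k\ge3$ the first term of $N_2$ dominates as long as $\delta/R\ge(\varepsilon/R)^{2(k-1)/(k-2)}$. For three cost functions, $\delta=\varepsilon^4/R^3$ costs no more in order than $\delta=\varepsilon$.

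(ii) Step 3 needs at most $k|\Gamma|$ comparisons and no evaluation of $J$. These comparisons are not part of our count.

(iii) A maximal $\gamma\varepsilon$-separated subset of $S$ is a $(1+2\gamma)\varepsilon$-representation of $\mathcal J_{\varepsilon,\delta}$. The clustering observed in [BV19] can thus be removed from the output.

We now pass from the stable points to the whole front. For $p\ge2$ and $0<\mu\le1$, let $\mathcal C(p,\mu)$ be the class of problems in which $\operatorname{diam}U_{ad}\le1$, every $J_i$ is 1-Lipschitz on $U_{ad}$, and
$$J_i\Big(\frac{u+u'}2\Big)\le\frac{J_i(u)+J_i(u')}2-\mu\|u-u'\|_U^p\qquad\text{for all }u,u'\in U_{ad}.$$
The case $p=2$ is strong convexity.

**5.5 Corollary.** *(i) Let Assumption 1 hold, and let $0<\varepsilon\le R$ and $0<\gamma\le1$. There is $\delta_0>0$, depending on the problem, such that for all $\delta\le\delta_0$ Algorithm 1 returns a $(1+2\gamma)\varepsilon$-representation of $\{y\in\mathcal J_{opt}\mid y\le y^{id}+R\mathbf 1\}$.*

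*(ii) For problems in $\mathcal C(p,\mu)$ and $0<\varepsilon\le1$, Algorithm 1 with suitable parameters returns an $\varepsilon$-representation of the whole front $\mathcal J_{opt}$. The number of scalar problems is at most*
$$c(k,p)\big(\varepsilon^{-(k-1)}+(\mu\varepsilon^p)^{-(k-2)/2}\big).$$

*Proof.* (i) The set in question is bounded, so it contains a finite $\gamma\varepsilon$-net. By Lemma 2.4 (i), all points of this net are $(\varepsilon,\delta_0)$-stable for some $\delta_0\in(0,\varepsilon]$. Apply Theorem 5.3.

(ii) All objective vectors lie below $y^{id}+\mathbf 1$, so we take $R=1$. Put $\varepsilon':=\varepsilon/2$ and $\delta:=2\mu(\varepsilon'/k)^p\le\varepsilon'$. Let $y^*=J(u^*)\in\mathcal J_{opt}$ and $J(u)\le y\le y^*+\delta\mathbf 1$. Then
$$J\big(\tfrac12(u+u^*)\big)\le y^*+\big(\delta/2-\mu\|u-u^*\|_U^p\big)\mathbf 1 .$$
Pareto optimality forces $\mu\|u-u^*\|_U^p\le\delta/2$, that is, $\|u-u^*\|_U\le\varepsilon'/k$. Hence $\sum_i(y_i^*-y_i)\le\varepsilon'$. Thus $\mathcal J_{\varepsilon',\delta}=\mathcal J_{opt}$, and Theorem 5.3 applies with $\gamma=1$. □

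## 6. Lower Bounds

In this section $k\ge3$. All examples have $U=\mathbb R^k$ and a compact convex admissible set, and their cost functions are defined on all of $U$.

### 6.1. Arbitrary Scalarizations

**6.1 Definition.** A **scalarization algorithm** knows $J$ and the parameters of the task, but not $U_{ad}$. In each step it chooses a lower semicontinuous function $g:U\to\mathbb R\cup\{+\infty\}$. It then receives one global minimizer of $g$ on $U_{ad}$, or learns that $g\equiv+\infty$ there. Its choices may be adaptive and random. It returns some of the objective vectors of the minimizers received, and it must work for every rule of selecting minimizers.

The definition covers weighted sums, reference point problems, $\varepsilon$-constraint problems and Pascoletti–Serafini problems, for (MOP) and for all subproblems. It includes Algorithm 1. The function $g$ need be neither convex nor monotone in $J$.

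**6.2 Theorem.** *Let $C>0$. Consider a scalarization algorithm that solves at most $N$ scalar problems. Suppose that, for every problem with linear cost functions and compact convex $U_{ad}\subset\mathbb R^k$, it returns a $C\varepsilon$-representation of $\mathcal J_{\varepsilon,\delta}$ with probability at least $2/3$.*

*(i) If $C\ge1$, there is $c=c(k,C)>0$ such that $N\ge c\,N_2(\varepsilon,\delta)$ whenever $0<\delta\le\varepsilon\le cR$.*

*(ii) If $C<1$, $\varepsilon\le R/4$ and $\delta\le(1-C)\varepsilon/(6k)$, no such algorithm exists for any finite $N$.*

*Proof.* See the Appendix. □

Theorem 5.3 is thus optimal in the order of the count, and its factor $1+\gamma$ cannot be replaced by a number below 1.

### 6.2. Reference Points Fixed in Advance

Without a hierarchy, one would fix a set $Z\subset D$ and compute some Pareto optimal point below $P(z)$ for each $z\in Z$.

**6.3 Definition.** Let $y^{id},R,\varepsilon,\delta,C$ be given. A finite set $Z\subset D$ is **sufficient in advance** if the following holds for every problem that satisfies Assumption 1 and has ideal vector $y^{id}$. For each $y^*\in\mathcal J_{\varepsilon,\delta}$ there is $z\in Z$ such that all Pareto optimal $y\le P(z)$ satisfy $\|y-y^*\|\le C\varepsilon$.

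**6.4 Theorem.** *Let $C>1$. There is $c=c(k,C)>0$ such that, for $0<\delta\le\varepsilon\le cR$, the least cardinality of a set that is sufficient in advance lies between $cN_1(\varepsilon,\delta)$ and $c^{-1}N_1(\varepsilon,\delta)$, where*
$$N_1(\varepsilon,\delta):=\Big(\frac R\varepsilon\Big)^{k-1}+\frac R\varepsilon\Big(\frac R\delta\Big)^{(k-2)/2}.$$

*Proof.* Take $\gamma=\min\{1,C-1\}$. By Lemma 5.2, the grid $\Gamma$ is sufficient in advance, and $|\Gamma|\le k(k-1)(m+1)(n+1)^{k-2}$. This gives the upper bound. The lower bound is proved in the Appendix. □

For $k=3$ and $\delta=\varepsilon^4/R^3$, the hierarchy therefore reduces the optimal order from $(R/\varepsilon)^3$ to $(R/\varepsilon)^2$.

### 6.3. The Whole Pareto Front

**6.5 Theorem.** *For $p\ge2$ there is $c=c(k,p)>0$ with the following property. Let $0<\mu,\varepsilon\le c$. Suppose a scalarization algorithm solves at most $N$ scalar problems and, for every problem in $\mathcal C(p,\mu)$, returns an $\varepsilon$-representation of $\mathcal J_{opt}$ with probability at least $2/3$. Then*
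$$N\ge c\big(\varepsilon^{-(k-1)}+(\mu\varepsilon^p)^{-(k-2)/2}\big).$$

*Proof.* See the Appendix. □

For fixed small $\mu$ the exact exponent of $1/\varepsilon$ is therefore $\max\{k-1,\ p(k-2)/2\}$. Once $p>2(k-1)/(k-2)$, it exceeds the dimension $k-1$ of the front.

The last result shows that some restriction, such as stability or uniform convexity, is needed for any rate.

**6.6 Theorem.** *Consider a deterministic scalarization algorithm which, given a budget $N$, solves at most $N$ scalar problems and returns a set $S_N\subset\mathcal J_{opt}$. For every sequence $r_N\to0$ there is a problem with linear cost functions and compact convex admissible set such that*
$$\sup_{y\in\mathcal J_{opt}}\operatorname{dist}(y,S_N)\ge r_N\qquad\text{for infinitely many }N .$$

*Proof.* See the Appendix. □

## 7. Conclusion and Outlook

Under the assumptions of [BV19], the hierarchical Euclidean reference point method can be reduced to two levels and finitely many scalar problems, with an explicit coverage error on the stable part of the front. For $k\ge3$ and small $\varepsilon/R$, the number of scalar problems has optimal order in the model of Definition 6.1. For small $\delta$, reference points fixed in advance on $D$ cannot attain this order.

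Several questions remain open.

- We assume exact solutions of the scalar problems. With inexact solutions, the thresholds $\tau_j$ need their own perturbation analysis.
- Our error bounds concern the Pareto front. We give none for the Pareto set or the weak Pareto front.
- The upper and lower bounds match for fixed $k$. We have not determined the best dependence of the constants on $k$, or settled the borderline case $C=1$.
- The results are worst-case statements, and we report no numerical experiments.

## Appendix A. Proofs of Section 6

We always answer a scalar problem with its lexicographically smallest minimizer, which exists by compactness. If $V'\subset V$ are admissible sets and the answer for $V$ lies in $V'$, then it is also the answer for $V'$.

**A.1 Lemma.** *Let $V_1,\dots,V_M\subset V_0$ be compact convex admissible sets for the same $J$, with the sets $V_0\setminus V_l$ pairwise disjoint. Suppose that, for each $l\ge1$, no output is correct for both $V_0$ and $V_l$. If an algorithm solves at most $N$ scalar problems and is correct with probability at least $2/3$ on each $V_l$, $l\ge0$, then $N\ge M/3$.*

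*Proof.* Fix the random choices. The answers in the run on $V_0$ meet at most $N$ of the sets $V_0\setminus V_l$. For every other $l$ the run on $V_l$ is identical, so one of the two runs fails. Averaging over $l$ and over the random choices gives $1-N/M\le\frac13+\frac13$. □

Put $d:=k-1\ge2$ and write $u=(x,s)\in\mathbb R^d\times\mathbb R$. Let $B$ be the closed unit ball of $\mathbb R^d$, and define
$$A:=\Big\{a\in\mathbb R^d\ \Big|\ \|a\|=1,\ a\ge\tfrac1{2\sqrt d}\mathbf 1\Big\},\qquad K(a,\eta):=\{x\in B\mid\langle a,x\rangle>1-\eta\}.$$
Every $x\in K(a,\eta)$ satisfies $\|x-a\|<\sqrt{2\eta}$. For $0<\eta\le1$, let $A_\eta$ be a maximal $2\sqrt{2\eta}$-separated subset of $A$. The caps $K(a,\eta)$, $a\in A_\eta$, are pairwise disjoint. Since $A$ contains an open subset of the sphere, a comparison of surface areas gives
$$|A_\eta|\ge c(k)\,\eta^{-(k-2)/2}.\tag7$$

For the linear examples let $J(x,s):=(-x,s)$ and $R=2$. Given $a\in A$, $b\in[\frac14,\frac12]$, $0<\ell\le\frac12$ and $0<\eta\le\ell/(2\sqrt d)$, set
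$$\begin{aligned}
V_b&:=\{(x,s)\mid x\in B,\ b\|x\|\le s\le1\},&L&:=\{(x,s)\in V_b\mid\langle a,x\rangle\le1-\eta\},\\
T&:=B\times[b+\ell,1],&V_{a,b}&:=\operatorname{conv}(L\cup T).
\end{aligned}$$
The sets $V_{a,b}\subset V_b$ are compact and convex, and $V_b\setminus V_{a,b}\subset K(a,\eta)\times\mathbb R$. Both problems have the ideal vector $(-1,\dots,-1,0)$, and all their objective vectors lie below $y^{id}+2\cdot\mathbf 1$. Every Pareto optimal point for $V_b$ has $s=b\|x\|\le b$.

**A.2 Lemma.** *The segment from $((1-\eta)a,\,b(1-\eta))$ to $(a,\,b+\ell)$ is Pareto optimal for $V_{a,b}$. If $2k\ell\delta\le\eta\varepsilon$, its image lies in $\mathcal J_{\varepsilon,\delta}$.*

*Proof.* Let $\kappa:=\eta/(\ell+b\eta)$, so that $\eta/(2\ell)\le\kappa\le1/(2\sqrt d)$. Consider the weighted sum $f(x,s):=-\langle a,x\rangle+\kappa s$. On $L$ we have $s\ge b\langle a,x\rangle$, and hence $f\ge-(1-\kappa b)(1-\eta)$. On $T$ we have $f\ge-1+\kappa(b+\ell)$.

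The two bounds are equal by the choice of $\kappa$, and they are attained at the two endpoints of the segment. So the segment minimizes the weighted sum with the positive weight $(a,\kappa)$. The least entry of this weight is $\kappa$ and its 1-norm is at most $k$. Apply Lemma 2.4 (ii). □

**Proof of Theorem 6.2.** After scaling $J$ we may assume $R=2$.

(i) First let $J$ be the identity on the simplex $\{u\ge0\mid\sum_iu_i=2\}$. The whole simplex equals $\mathcal J_{\varepsilon,\delta}$, so a $C\varepsilon$-representation has at least $c\,\varepsilon^{-(k-1)}$ points. Each point costs a scalar problem. If $\delta\ge\varepsilon^2$, the second term of $N_2$ is at most the first, and we are done.

Let $\delta<\varepsilon^2$ and choose
$$\ell:=4C\varepsilon,\qquad\eta:=8kC\delta.\tag8$$
Then $\eta/\ell=2k\delta/\varepsilon\le2k\varepsilon$. For small $\varepsilon$ the construction above is therefore available, and the condition in Lemma A.2 holds. Take $b=\frac12$.

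A correct output for $V_{a,b}$ contains a point within $C\varepsilon$ of $J(a,b+\ell)$. The last component of that point exceeds $b$, so the output is not correct for $V_b$. Lemma A.1, applied with $a\in A_\eta$, and (7) give $N\ge c\,\delta^{-(k-2)/2}$. The two lower bounds together prove (i).

(ii) Take $b=\frac12$, $\ell:=(1+C)\varepsilon/2>C\varepsilon$, and $\eta$ arbitrarily small. By Lemma A.2 the point $y^*:=J(a,b+\ell)$ is Pareto optimal for $V_{a,b}$. We show that it is stable, however small $\eta$ is.

Let $(x,s)\in V_{a,b}$ and $J(x,s)\le y\le y^*+\delta\mathbf 1$. Then $x-a+\delta\mathbf 1\ge0$, and therefore
$$\sum_{i=1}^d(x_i-a_i)\le2\sqrt d\,\langle a,x-a+\delta\mathbf 1\rangle\le2d\delta,\qquad s\ge b\langle a,x\rangle\ge b-\sqrt d\,\delta .$$
It follows that $\sum_i(y_i^*-y_i)\le\ell+3k\delta\le\varepsilon$.

Since $\ell>C\varepsilon$, no output is correct for both $V_b$ and $V_{a,b}$. Lemma A.1 gives $N\ge|A_\eta|/3$, which tends to infinity as $\eta\to0$. □

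**Proof of the lower bound in Theorem 6.4.** Scale and translate so that $R=2$ and $y^{id}=(-1,\dots,-1,0)$. Let $Z$ be sufficient in advance. A translate of the simplex used above gives $|Z|\ge c\,\varepsilon^{-(k-1)}$, which settles the case $\delta\ge\varepsilon^2$.

Let $\delta<\varepsilon^2$ and choose $\ell,\eta$ as in (8), with $\varepsilon$ so small that also $\eta\le1/(8d)$. For $a\in A_\eta$ and $b\in[\frac14,\frac12]$, let $y^*$ be the image of the point with $s=b+\ell/2$ on the segment of Lemma A.2. Let $z\in Z$ be a reference point that serves $y^*$ in the problem $V_{a,b}$. We show that $z$ determines $a$, and determines $b$ up to $O(\varepsilon)$.

Choose a Pareto optimal $y=J(x,s)\le P(z)$. Since $\|y-y^*\|\le\ell/4$, we have $b<s<b+\ell$. Write $\lambda(z)=(\lambda',\lambda_k)\ge0$. This vector is nonzero because $z\in D$. By (1) and (2), the point $(x,s)$ minimizes
$$f(\hat x,\hat s):=-\langle\lambda',\hat x\rangle+\lambda_k\hat s$$
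on $V_{a,b}$. Decompose
$$(x,s)=(1-\theta)(x^0,s^0)+\theta(x^1,s^1),\qquad(x^0,s^0)\in L,\quad(x^1,s^1)\in T,\quad\theta\in[0,1].$$
From $s<b+\ell$ we get $\theta<1$. Pareto optimality then forces $s^0=b\|x^0\|\le b$, so $\theta>0$. Hence both points of the decomposition minimize $f$.

If $\lambda'=0$, then $f(x^1,s^1)>0=f(0,0)$, which is impossible. So $\lambda'\ne0$ and $x^1=\lambda'/\|\lambda'\|$. If $\lambda_k=0$, then also $x^0=x^1=x$, and $(x,s^0)$ dominates $(x,s)$. So $\lambda_k>0$.

Both $x$ and $x^1$ lie in $K(a,\eta)$. Otherwise $(x,b)$ or $(x^1,b)$ would belong to $L$ and give a smaller value of $f$. In particular $\|x^1-a\|<1/(2\sqrt d)$, so $x^1>0$ and $\lambda(z)>0$. By (2) we conclude that $P(z)=y$, that is,
$$-z_{-k}=x+\|\lambda'\|x^1,\qquad z_k=s-\lambda_k .$$

The first identity gives
$$\langle a,-z_{-k}\rangle>(1-\eta)(1+\|\lambda'\|)\ge(1-\eta)\|z_{-k}\| .$$
Thus $-z_{-k}/\|z_{-k}\|\in K(a,\eta)$. The caps are disjoint, so $z$ determines $a$.

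Next we compare $(x^1,s^1)$ with $((1-\eta)x^1,b)\in L$. Minimality gives $\lambda_k\ell\le\eta\|\lambda'\|$. Since $\lambda(z)=y-z\le4\cdot\mathbf 1$, we obtain $\lambda_k\le4\sqrt d\,\eta/\ell\le8k^{3/2}\varepsilon$. Hence
$$|z_k-b|\le c_1\varepsilon,\qquad c_1:=4C+8k^{3/2}.$$

Let $b$ run through a $3c_1\varepsilon$-separated subset of $[\frac14,\frac12]$ with at least $1/(12c_1\varepsilon)$ elements. Different pairs $(a,b)$ then require different points of $Z$. By (7) we get $|Z|\ge c\,\varepsilon^{-1}\delta^{-(k-2)/2}$. □

**Proof of Theorem 6.5.** Let $V_0:=B\times[0,1]$ and $\bar q:=1/(4\sqrt d)$. For $0<\mu\le1$ put
$$J(x,s):=(-x,s)+\big(\bar q\|x\|^2+\mu|s|^p\big)\mathbf 1 .$$
We use Clarkson's inequality $|\frac{s+s'}2|^p+|\frac{s-s'}2|^p\le\frac12(|s|^p+|s'|^p)$. It shows that the midpoint gap of each $J_i$ on $V_0$ is at least
$$\tfrac{\bar q}4\|x-x'\|^2+\mu\,2^{-p}|s-s'|^p\ge c'(k,p)\,\mu\,\|u-u'\|^p .$$
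The diameter of $V_0$ and the Lipschitz constants on $V_0$ are bounded in terms of $k$ and $p$. After rescaling $u$ and $J$ by factors depending only on $k$ and $p$, every nonempty closed convex subset of $V_0$ therefore gives a problem in $\mathcal C(p,c''\mu)$, with $c''=c''(k,p)>0$. Such factors only change the constant in the theorem, so it suffices to treat the unscaled problems.

Pareto optimal points for $V_0$ have $s=0$, and hence $y_k\le\bar q$. Conversely, let $x\in B$ with $x>0$. Then $(x,0)$ minimizes the weighted sum with the positive weight $(2\bar qx,\ 1-2\bar q\|x\|_1)$, so it is Pareto optimal. Since $x_i=y_k-y_i$ for $y=J(x,0)$, an $\varepsilon$-representation has at least $c\,\varepsilon^{-(k-1)}$ points.

For the second term let $\ell:=8\varepsilon$ and $\eta:=4\sqrt d\,\mu\ell^p$, with $\varepsilon$ so small that $\ell\le\frac14$ and $\eta\le1$. For $a\in A_\eta$ define
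$$V_a:=\{(x,s)\in V_0\mid\langle a,x\rangle\le1-\eta+\eta s/\ell\}.$$
Then $V_0\setminus V_a\subset K(a,\eta)\times\mathbb R$. The function $f:=\sum_{i=1}^da_iJ_i$ is strictly convex. Its minimizer $(x,s)$ on $V_a$ is therefore unique and Pareto optimal.

Put $r:=\langle a,x\rangle$ and $\chi:=\bar q\|a\|_1\le\frac14$. Since $(a,\ell)\in V_a$,
$$-1+\chi+\frac{1-r}2\le-r+\chi r^2\le f(x,s)\le f(a,\ell)\le-1+\chi+\frac\eta4 .$$
Thus $r\ge1-\eta/2$, and the constraint defining $V_a$ gives $s\ge\ell/2$. Consequently
$$J_k(x,s)\ge\frac\ell2+\bar q(1-\eta)=\bar q+\frac\ell2-\mu\ell^p\ge\bar q+2\varepsilon .$$
So no set is an $\varepsilon$-representation of the front for both $V_0$ and $V_a$. Lemma A.1 and (7) give $N\ge c\,(\mu\varepsilon^p)^{-(k-2)/2}$. □

**Proof of Theorem 6.6.** Let $J(x,s):=(-x,s)$ and $V_0:=B\times[0,1]$. Choose pairwise disjoint closed balls $O_1,O_2,\dots\subset\mathbb R^d$ whose centers are interior points of $A$ relative to the sphere. Choose $\ell_j\in(0,1]$ with $\ell_j\le\operatorname{dist}(O_i,O_j)$ for all $i<j$, and choose $N_1<N_2<\dots$ with $r_{N_j}\le\ell_j$.

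Given $V_{j-1}$, run the algorithm on it with budget $N_j$, and call the output $S^j$. The runs $1,\dots,j$ have produced finitely many answers. We can therefore choose $a^j\in A$ and $\eta_j\in(0,1)$ such that $K(a^j,\eta_j)\subset O_j$ contains the $x$-component of none of them. Set
$$V_j:=\{(x,s)\in V_{j-1}\mid\langle a^j,x\rangle\le1-\eta_j+\eta_js/\ell_j\},\qquad V:=\bigcap_jV_j .$$
The set $V$ is compact and convex, and it contains $B\times\{1\}$. All answers of run $j$ lie in $V$, so on $V$ the algorithm returns $S_{N_j}=S^j$.

The point $(a^j,\ell_j)$ lies in $V$. It is Pareto optimal there, because $x\in B$ and $x\ge a^j$ force $x=a^j$, and then $s\ge\ell_j$.

On the other hand, $S^j$ consists of Pareto optimal objective vectors for $V_{j-1}$. The corresponding points have $s=0$, or $x\in O_i$ for some $i<j$. In both cases their distance from $(a^j,\ell_j)$ is at least $\ell_j$. Since $J$ is an isometry, the coverage error of $S_{N_j}$ is at least $\ell_j\ge r_{N_j}$. □
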